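\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Poisson Relax-and-Round for Concave Coverage Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Fahrbach, Liaee, and
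Zadimoghaddam [arXiv 2026] that concave coverage has an
$(\alpha_\varphi-\varepsilon)$-approximation in $\tilde O(mn/\varepsilon)$ time,
where $\alpha_\varphi$ is the Poisson concavity ratio. The idea is to maximize
the Poisson expectation that defines $\alpha_\varphi$, in place of a smoothed
linear program. This objective is concave, and a small increase in its argument
changes its gradient by a factor close to one. A Frank--Wolfe iteration on it
can therefore be analyzed by a single telescoping sum. The proof is
self-contained and improves the running time to $O((m+n)k/\varepsilon)$, where
$k\le n$ is the budget.
\end{abstract}

\section{Introduction}

In data selection and committee elections, it is often useful to cover a target
several times, although each repetition is worth less than the last. The
following extension of maximum coverage models this situation.

\begin{definition}[Concave coverage]
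An instance consists of a bipartite graph $(L,R,E)$ with $n=|L|$ and $m=|E|$,
weights $w_j\ge0$ on $R$, an integer budget $k$, and a nondecreasing concave
reward $\varphi:\Z_{\ge0}\to\R_{\ge0}$. Writing $N(j)$ for the neighborhood of
$j$, the value of $S\subseteq L$ is
\[
  C(S):=\sum_{j\in R}w_j\,\varphi(|S\cap N(j)|),
\]
and $\OPT:=\max_{|S|\le k}C(S)$. We use the usual normalization:
$\varphi(0)=0$, $\varphi(1)=1$, $\sum_jw_j=1$, and no node of $R$ is isolated.
\end{definition}

\begin{definition}[Poisson concavity ratio]
With $\Pois(y)$ denoting a Poisson variable of mean $y$, let
\[
  \alpha_\varphi:=\inf_{r\in\Z_{\ge1}}\frac{\E[\varphi(\Pois(r))]}{\varphi(r)}.
\]
\end{definition}

For example, $\varphi(r)=\min(r,1)$ gives maximum coverage and
$\alpha_\varphi=1-1/e$. Barman, Fawzi, and Ferm\'e~\cite{BFF} attain the ratio
$\alpha_\varphi$ by rounding a linear program (LP), and show that any larger
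constant is NP-hard to attain when $\varphi$ is sublinear. The main theorem of
Fahrbach, Liaee, and Zadimoghaddam~\cite{FLZ} is that their algorithm,
\texttt{AcceleratedRelaxAndRound}, achieves the following.

\begin{theorem}[{Fahrbach et al.~\cite[Theorem 4.1]{FLZ}}]\label{thm:flz}
Given a concave coverage instance and $\varepsilon>0$, a random set
$S\subseteq L$ with $|S|\le k$ and
$\E[C(S)]\ge(\alpha_\varphi-\varepsilon)\OPT$ can be computed in time
$O\bigl((m+n\log n)\,n\sqrt{\log n}/\varepsilon\bigr)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Algorithms that reach or approach the Poisson concavity ratio.}
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm}&\textbf{Running time}&\textbf{Approximation}\\
\midrule
Barman et al.~\cite{BFF}&polynomial (solves an LP)&$\alpha_\varphi$\\
Fahrbach et al.~\cite{FLZ}&$O((m+n\log n)\,n\sqrt{\log n}/\varepsilon)$
  &$\alpha_\varphi-\varepsilon$\\
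Theorem~\ref{thm:main}&$O((m+n)\,k/\varepsilon)$&$\alpha_\varphi-\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

\begin{itemize}
\item \emph{Simpler proof.}
Sections~\ref{sec:poisson} and~\ref{sec:algorithm} prove Theorem~\ref{thm:flz}
from first principles, using a simpler algorithm. We need no LP, greedy start,
smoothing parameter, acceleration, projection, lower bound on the optimum, or
Carath\'eodory decomposition. The convergence, rounding, and Poisson comparison
inequalities are each proved in a few lines.

\item \emph{Fewer iterations.}
The algorithm takes $\lceil4k/\varepsilon\rceil$ linear-time steps. Even for $k$
of order $n$, this is below the $O(n\sqrt{\log n}/\varepsilon)$ bound
of~\cite{FLZ}.

\item \emph{The original algorithm.}
Since~\cite{FLZ} state their theorem for a particular procedure,
Appendix~\ref{app:flz} also gives a shorter analysis of that procedure, with its
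parameters unchanged. The appendix uses the standard convergence theorem for
accelerated gradient ascent. The main proof is independent of it.
\end{itemize}

\subsection{Related work}

\paragraph{Concave coverage.}
The tight ratio was found for multi-coverage by Barman et al.~\cite{BFGG}, for a
class of voting rules by Dudycz et al.~\cite{DMMS}, and in general
in~\cite{BFF}. Up to a change in the tail of $\varphi$, our objective is an
intermediate quantity in the proof of~\cite[Theorem 2]{BFF}. Its concavity and
the comparison in Lemma~\ref{lem:compare} are known from that work. The
difference is that we optimize this quantity directly, and show that it gives a
relative error bound after $O(k/\varepsilon)$ steps.

\paragraph{Poisson objectives and first-order methods.}
Maximizing a concave Poisson expectation is the idea behind the convex rounding
of Dughmi, Roughgarden, and Yan~\cite{DRY}, who use it to design truthful
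$(1-1/e)$-approximate auctions. Our iteration is a variant of the Frank--Wolfe
method~\cite{FW} with the customary step sizes (see~\cite{Jaggi}). Taking steps
that change a gradient by a factor close to one is familiar from packing and
covering algorithms such as Young's~\cite{Young}. Karimi et al.~\cite{KLHK} apply
projected gradient ascent to the LP objective of weighted coverage. Ganz Rozenman
et al.~\cite{GKSS} obtain $1-1/e$ for general monotone submodular functions by a
Frank--Wolfe style process, in which a Poisson clock schedules the swaps.

\paragraph{Rounding.}
We round by the pairwise method of Deville and Till\'e~\cite{DT} and
Srinivasan~\cite{Srinivasan}, which is randomized pipage
rounding~\cite{AS,CCPV} for a cardinality constraint. The convexity argument in
Lemma~\ref{lem:round} is the standard one~\cite{CCPV,CVZ}.

\section{Preliminaries}

\paragraph{Notation.}
Identify $L$ with $\{1,\dots,n\}$. For $A\subseteq L$, write $\one_A$ for its
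indicator vector and $\x(A):=\sum_{i\in A}x_i$. Let $\e_i:=\one_{\{i\}}$ and
$\Delta_{n,k}:=\{\x\in[0,1]^n:\x(L)=k\}$. The slopes
$s_r:=\varphi(r+1)-\varphi(r)$ satisfy $1=s_0\ge s_1\ge\dots\ge0$. In particular
$\varphi(r)\le r$, so $\alpha_\varphi\le\E[\varphi(\Pois(1))]\le1$. We assume
$0<\varepsilon<1$ and $1\le k<n$, as the other cases are trivial. By
monotonicity, we can fix an optimal set $S^*$ with $|S^*|=k$.

\paragraph{Multilinear extension.}
For $\x\in[0,1]^n$, let $S_{\x}$ contain each $i$ independently with probability
$x_i$, and put $F(\x):=\E[C(S_{\x})]$. Thus $F(\one_S)=C(S)$. Our algorithm never
evaluates $F$.

\paragraph{Running time.}
We charge unit cost for real arithmetic, comparisons, exponentials, logarithms,
values of $\varphi$, and biased coin flips. This is the model implicit
in~\cite{FLZ}.

\section{Poisson coverage function}\label{sec:poisson}

We replace each count $|S\cap N(j)|$ by a Poisson variable. To make its expected
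reward a finite sum, we first continue $\varphi$ linearly beyond the counts that
can occur. For $j\in R$ of degree $d$, let $\varphi_j(0):=0$ and
\[
  \varphi_j(r+1)-\varphi_j(r):=s_{\min(r,d)}\qquad(r\in\Z_{\ge0}).
\]
Then $\varphi_j$ is concave and $\varphi_j\ge\varphi$, with equality on
$\{0,\dots,d\}$.

\begin{definition}
The \emph{Poisson coverage function} on $\R_{\ge0}^n$ is
\[
  P(\x):=\sum_{j\in R}w_j\,\psi_j\bigl(\x(N(j))\bigr),
  \qquad\text{where}\quad \psi_j(y):=\E[\varphi_j(\Pois(y))].
\]
It is nonnegative and $P(\mathbf 0)=0$.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
We have $P(\one_S)\ge\alpha_\varphi C(S)$ for all $S\subseteq L$, and
$F(\x)\ge P(\x)$ for all $\x\in[0,1]^n$.
\end{lemma}

\begin{proof}
For integers $r\ge0$, we have
$\psi_j(r)\ge\E[\varphi(\Pois(r))]\ge\alpha_\varphi\varphi(r)$. This gives the
first claim.

A concave $h:\Z_{\ge0}\to\R_{\ge0}$ satisfies $h(r)\le h(0)+r(h(1)-h(0))$. So for
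a Bernoulli variable $\Ber(p)$ of mean $p$,
\[
  \E[h(\Pois(p))]\le h(0)+p\,(h(1)-h(0))=\E[h(\Ber(p))].
\]
Now $|S_{\x}\cap N(j)|$ is a sum of independent variables $\Ber(x_i)$. Replace
them one at a time by independent variables $\Pois(x_i)$. Conditioning on the sum
$c$ of the other terms and taking $h(r)=\varphi_j(c+r)$ shows that no replacement
increases the expectation of $\varphi_j$. This expectation starts at
$\E[\varphi(|S_{\x}\cap N(j)|)]$ and ends at $\psi_j(\x(N(j)))$. Summing with
weights $w_j$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:P}
The function $P$ satisfies the following.
\begin{itemize}
\item \emph{Gradient.} $\nabla P(\x)$ can be evaluated in $O(m+n)$ time.
\item \emph{Concavity.} $P$ is concave on $\R_{\ge0}^n$.
\item \emph{Growth.} For $\z\in\R_{\ge0}^n$, $\gamma\ge0$, and $V\subseteq L$
with $|V|=k$,
\[
  P(\z+\gamma\one_V)\ge P(\z)+e^{-\gamma k}\,\gamma\,\nabla P(\z)^\top\one_V.
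\]
\end{itemize}
\end{lemma}

\begin{proof}
If $h$ has at most linear growth, differentiating $e^{-y}\sum_rh(r)y^r/r!$ term
by term gives
\begin{equation}\label{eq:diff}
  \frac{\mathrm d}{\mathrm dy}\E[h(\Pois(y))]=\E[h(X+1)-h(X)],
  \qquad X\sim\Pois(y).
\end{equation}
Hence, for $j$ of degree $d$,
\begin{equation}\label{eq:psi}
  \psi_j'(y)=e^{-y}\sum_{r=0}^\infty s_{\min(r,d)}\frac{y^r}{r!}
  =s_d+e^{-y}\sum_{r=0}^{d-1}(s_r-s_d)\frac{y^r}{r!}.
\end{equation}

\emph{Gradient.} The last expression takes $O(d)$ time to evaluate, the degrees
sum to $m$, and $\nabla P(\x)=\sum_jw_j\,\psi_j'(\x(N(j)))\,\one_{N(j)}$.

\emph{Concavity.} Applying \eqref{eq:diff} to the nonincreasing sequence
$h(r)=s_{\min(r,d)}$ gives $\psi_j''\le0$.

\emph{Growth.} By \eqref{eq:psi}, $e^y\psi_j'(y)$ is a power series with
nonnegative coefficients. Therefore $\psi_j'(y+u)\ge e^{-u}\psi_j'(y)\ge0$ for
$y,u\ge0$. Integrating over $u\in[0,\delta]$ gives
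\[
  \psi_j(y+\delta)\ge\psi_j(y)+e^{-\gamma k}\,\delta\,\psi_j'(y)
  \qquad\text{for }0\le\delta\le\gamma k.
\]
Take $y=\z(N(j))$ and $\delta=\gamma|V\cap N(j)|$, and sum with weights $w_j$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

Each iteration shrinks the current point and spends the freed budget on the $k$
coordinates with the largest partial derivatives. The last point is then rounded
two coordinates at a time.

\begin{algorithm}[H]
\caption{Poisson relax-and-round.}\label{alg:main}
\begin{algorithmic}[1]
\State $\x^{(0)}\gets\mathbf 0$ and $T\gets\lceil4k/\varepsilon\rceil$
\For{$t=1,\dots,T$}\Comment{Frank--Wolfe ascent}
  \State $\gamma\gets2/(t+1)$ and $\z\gets(1-\gamma)\x^{(t-1)}$
  \State $V\gets$ the indices of the $k$ largest entries of $\nabla P(\z)$
  \State $\x^{(t)}\gets\z+\gamma\one_V$
\EndFor
\State $\x\gets\x^{(T)}$
\While{there are $a\ne b$ with $x_a,x_b\in(0,1)$}\Comment{Rounding}
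  \State $p\gets\min(1-x_a,x_b)$ and $q\gets\min(x_a,1-x_b)$
  \State $\tau\gets p$ with probability $q/(p+q)$, and $\tau\gets-q$ otherwise
  \State $\x\gets\x+\tau(\e_a-\e_b)$
\EndWhile
\State\Return $S=\{i:x_i=1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in $O((m+n)k/\varepsilon)$ time, and its output
satisfies $|S|=k$ and
\[
  \E[C(S)]\ge(1-\varepsilon)\,\alpha_\varphi\,\OPT.
\]
\end{theorem}

Since $\alpha_\varphi\le1$ and $k\le n$, this implies Theorem~\ref{thm:flz}.

\subsection{Frank--Wolfe ascent}

The loss in the growth inequality is multiplicative. This is why we obtain a
relative error bound without estimating $\OPT$.

\begin{lemma}[Convergence rate]\label{lem:fw}
The point $\x^{(T)}$ lies in $\Delta_{n,k}$, and
\[
  P(\x^{(T)})\ge\Bigl(1-\frac{4k}{T+1}\Bigr)P(\one_{S^*}).
\]
\end{lemma}

\begin{proof}
The first step has $\gamma=1$, so $\x^{(T)}$ is a convex combination of
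indicators of $k$-sets and lies in $\Delta_{n,k}$. In step $t$, put
$\theta:=e^{-\gamma k}\in(0,1)$. By Lemma~\ref{lem:P},
\begin{align*}
P(\x^{(t)})
&\ge P(\z)+\theta\gamma\,\nabla P(\z)^\top\one_V&&\text{(growth)}\\
&\ge P(\z)+\theta\gamma\,\nabla P(\z)^\top\one_{S^*}&&\text{(choice of $V$)}\\
&\ge(1-\theta)P(\z)+\theta P(\z+\gamma\one_{S^*})&&\text{(concavity)}\\
&\ge(1-\gamma)P(\x^{(t-1)})+\theta\gamma P(\one_{S^*}).&&\text{(concavity)}
\end{align*}
The last line uses
$P(\z+\gamma\mathbf v)\ge(1-\gamma)P(\x^{(t-1)})+\gamma P(\mathbf v)$ for
$\mathbf v=\mathbf 0$ and $\mathbf v=\one_{S^*}$. Multiply by $t(t+1)$. Since
$\gamma=2/(t+1)$ and $2t\theta\ge2t(1-\gamma k)\ge2t-4k$, we get
\[
  t(t+1)P(\x^{(t)})\ge(t-1)t\,P(\x^{(t-1)})+(2t-4k)P(\one_{S^*}).
\]
Summing over $t=1,\dots,T$ gives
$T(T+1)P(\x^{(T)})\ge\bigl(T(T+1)-4kT\bigr)P(\one_{S^*})$.
\end{proof}

\subsection{Rounding}

\begin{lemma}\label{lem:round}
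Started at any $\x\in\Delta_{n,k}$, the rounding loop takes $O(n)$ time and
yields a set $S$ with $|S|=k$ and $\E[C(S)]\ge F(\x)$.
\end{lemma}

\begin{proof}
Each step stays in $\Delta_{n,k}$ and makes $x_a$ or $x_b$ integral. So there are
at most $n$ steps, each taking constant time if we keep a list of the fractional
coordinates. The coordinates sum to the integer $k$, so a single fractional one
cannot remain. Thus the final point is $\one_S$ with $|S|=k$.

Consider one step, and let $A:=S_{\x}\setminus\{a,b\}$. By multilinearity,
$F(\x+\tau(\e_a-\e_b))$ is a polynomial of degree at most two in $\tau$, and the
coefficient of $\tau^2$ is
\[
  \E\bigl[C(A\cup\{a\})+C(A\cup\{b\})-C(A\cup\{a,b\})-C(A)\bigr].
\]
A node $j$ adjacent to both $a$ and $b$ contributes $w_j(s_r-s_{r+1})\ge0$ to the
bracket, where $r=|A\cap N(j)|$. Other nodes contribute zero. The polynomial is
therefore convex, and since $\E[\tau]=0$, Jensen's inequality gives
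\begin{equation}\label{eq:step}
  \E_\tau\bigl[F(\x+\tau(\e_a-\e_b))\bigr]\ge F(\x).
\end{equation}
Apply this at each step, conditionally on the earlier ones, and use
$F(\one_S)=C(S)$.
\end{proof}

\subsection{Analysis: Combining the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Approximation ratio.} Lemmas~\ref{lem:fw} and~\ref{lem:round} give $|S|=k$.
Moreover,
\begin{align*}
\E[C(S)]&\ge F(\x^{(T)})&&\text{(Lemma~\ref{lem:round})}\\
&\ge P(\x^{(T)})&&\text{(Lemma~\ref{lem:compare})}\\
&\ge(1-\varepsilon)P(\one_{S^*})&&\text{(Lemma~\ref{lem:fw})}\\
&\ge(1-\varepsilon)\,\alpha_\varphi\,\OPT.&&\text{(Lemma~\ref{lem:compare})}
\end{align*}

\emph{Running time.} Each of the $\lceil4k/\varepsilon\rceil$ iterations computes
a gradient in $O(m+n)$ time by Lemma~\ref{lem:P}, and finds its $k$ largest
entries in $O(n)$ time by selection~\cite{BFPRT}. (Sorting would suffice for
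Theorem~\ref{thm:flz}.) Rounding adds $O(n)$.
\end{proof}

\begin{remark}
The factor $e^{-\gamma k}$ comes only from the bound $|V\cap N(j)|\le k$. Hence
$k$ can be replaced by $\min(k,\max_{j\in R}\deg(j))$ in $T$ and in the running
time. For bounded right degrees, the time is $O((m+n)/\varepsilon)$.
\end{remark}

\appendix
\section{Analysis for the algorithm of Fahrbach et al.}\label{app:flz}

Here we show that \texttt{AcceleratedRelaxAndRound} itself meets the bounds of
Theorem~\ref{thm:flz}. The smoothing estimates and subroutines
follow~\cite{FLZ}. Their comparison of greedy with the LP optimum (Lemma 4.2
there) is not needed, and two averaging bounds replace their lower bound on that
optimum (Lemma C.2 there).

\paragraph{Algorithm.}
Interpolate $\varphi$ linearly between integers, and put
$C(\x):=\sum_jw_j\varphi(\x(N(j)))$ and $d_R:=\sum_jw_j\deg(j)\in[1,n]$. The
algorithm computes the greedy $k$-set, whose value we call $g$. If $d_R=1$, then
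$C$ is additive and this set is optimal, so assume $d_R>1$. The parameters are
\[
  \mu=\frac{\varepsilon g}{2\log d_R},\qquad
  \eta=\frac{4\mu}{d_R},\qquad
  T=\left\lceil\frac{2}{\varepsilon g}
     \sqrt{\frac{k\,d_R\log d_R}{1-e^{-2}}}\,\right\rceil,
\]
and the objective is
\[
  \widetilde C(\x):=\sum_{j\in R}w_jf_j(\x(N(j))),\qquad
  f_j(y):=-\mu\log\sum_{r=0}^{\deg(j)-1}e^{-(\varphi(r)+s_r(y-r))/\mu}.
\]
Starting from the greedy vertex, the algorithm runs $T$ steps of accelerated
projected gradient ascent (FISTA) on $\widetilde C$ over $\Delta_{n,k}$ with step
size $\eta$. It then applies swap rounding to the last iterate $\x^{(T)}$.

We use the following theorem (\cite[Theorem 4.4]{BT}; see
also~\cite[Theorem 10.34]{Beck}). If a concave function on $\R^n$ has
$(1/\eta)$-Lipschitz gradient, then $T$ steps of FISTA, started in a compact
convex set of diameter $D$, maximize it over that set to within
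$2D^2/(\eta(T+1)^2)$.

\paragraph{Approximation ratio.}
On $[0,\deg(j)]$, the minimum of the affine functions $\varphi(r)+s_r(y-r)$ in
$f_j$ is $\varphi(y)$. Thus $\varphi-\mu\log\deg(j)\le f_j\le\varphi$ there, and
Jensen's inequality gives $C-\mu\log d_R\le\widetilde C\le C$ on $\Delta_{n,k}$.
Differentiating twice shows that $-\mu f_j''(y)$ is the variance of a
distribution on the slopes $s_r\in[0,1]$, so it lies in $[0,1/4]$. Hence
$\widetilde C$ is concave and its Hessian has norm at most $d_R/(4\mu)=1/\eta$.
Since $D^2\le2k$ for $\Delta_{n,k}$, and $g\le\OPT$,
\[
  C(\x^{(T)})\ge\OPT-\mu\log d_R-\frac{k\,d_R}{\mu T^2}
  \ge\OPT-\frac{\varepsilon g}{2}-\frac{\varepsilon g}{2}
  \ge(1-\varepsilon)\OPT.
\]

Swap rounding~\cite{CVZ} writes $\x^{(T)}$ as a convex combination of indicators
of $k$-sets and merges these sets by exchanging elements. An exchange between
sets of weights $\lambda_1,\lambda_2$ moves the combination by
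$\lambda_2(\e_a-\e_b)$ with probability $\lambda_1/(\lambda_1+\lambda_2)$, and by
$-\lambda_1(\e_a-\e_b)$ otherwise. This move has mean zero, so \eqref{eq:step}
applies. Also, the concave function $\psi_j$ is at least $\alpha_\varphi\varphi$
at the integers, and therefore between them. With Lemma~\ref{lem:compare}, the
final $k$-set $S$ satisfies
\[
  \E[C(S)]\ge F(\x^{(T)})\ge P(\x^{(T)})\ge\alpha_\varphi C(\x^{(T)})
  \ge(\alpha_\varphi-\varepsilon)\OPT.
\]

\paragraph{Running time.}
The singleton values $C(\{i\})$ sum to $d_R$, so $g\ge d_R/n$. The greedy gains
are nonincreasing, and after $n$ steps they would sum to $C(L)\ge1$, so
$g\ge k/n$. Together these give $\sqrt{k\,d_R}\le ng$, and hence
$T=O(n\sqrt{\log n}/\varepsilon)$.

Each step computes a gradient in $O(m+n)$ time and projects a point $\mathbf y$
onto $\Delta_{n,k}$. The projection has coordinates
$\min(1,\max(0,y_i-\lambda))$, where $\lambda$ makes them sum to $k$. Binary
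search over the $2n$ breakpoints of this sum, followed by interpolation, finds
$\lambda$ in $O(n\log n)$ time.

Greedy takes $O((m+n)k)$ time. The convex combination is found as
in~\cite{Karalias}: let $V$ index the $k$ largest coordinates of $\x$, write
$\x=\beta\one_V+(1-\beta)\x'$ with $\x'\in\Delta_{n,k}$ and $\beta\le1$ maximal,
and repeat on $\x'$ unless $\beta=1$. Each repetition keeps the integral
coordinates and creates a new one, so there are at most $n+1$ sets. Finding and
merging each set takes $O(n\log n)$ time. The total is
$O\bigl((m+n\log n)\,n\sqrt{\log n}/\varepsilon\bigr)$. \qed

\end{document}
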